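\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\chain}{\mathcal{M}_{B\circ A}}

\title{Two Are Better Than One: A Short Proof of the Chaining Theorem for Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feeding the output of an $\eps_1$-LDP mechanism into an $\eps_2$-LDP mechanism gives a mechanism that is $\ln\frac{e^{\eps_1+\eps_2}+1}{e^{\eps_1}+e^{\eps_2}}$-LDP, and this cannot be improved. This is the Advanced Chaining theorem of Naor and Vexler, which was also obtained by Erlingsson et al. Both of their proofs reduce to a binary intermediate value and then solve an optimization problem.

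We give a proof that needs neither step. It consists of one line of inequalities, uses only the definition of privacy, and works for arbitrary domains. We also give short proofs of tightness and of the simplified bound $\frac12\eps_1\eps_2$.
\end{abstract}

\section{Introduction}

A rumor of a rumor reveals little. In this paper we revisit the theorem that says exactly how little, when each retelling is locally differentially private (LDP).

Suppose that Alice takes part in a telemetry program built along the lines of RAPPOR~\cite{RAPPOR}. Her device randomizes her private value once and stores the result. When a report is requested, it randomizes the stored value again and sends that. If each of the two steps is $0.1$-LDP, what does one report reveal about Alice? Closure under post-processing gives the parameter $0.1$. In fact the report is $0.005$-LDP, because small privacy parameters essentially multiply.

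Naor and Vexler~\cite{NV} call this operation \emph{mechanism chaining}. They determined its exact worst-case privacy parameter in their study of user tracking, with a proof of several pages.

\subsection{Our Contributions}

Our contribution is a simpler proof of the following known result.

\begin{theorem}[informal]
Chaining an $\eps_1$-LDP mechanism with an $\eps_2$-LDP mechanism is at least as private as chaining two randomized responses with these parameters. In particular, it is $\frac12\eps_1\eps_2$-LDP.
\end{theorem}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:simple}, and the proof of the theorem is in Appendix~\ref{app:main}.

The idea is to use the slack in the first mechanism's privacy constraints as weights. If $p$ and $q$ are its output distributions on two inputs, then $e^{\eps_1}p-q$ and $e^{\eps_1}q-p$ are nonnegative and have the same total mass. The second mechanism cannot distinguish two such weightings by more than a factor of $e^{\eps_2}$. Written out, this sentence is already the tight bound. Compared with the earlier proofs:
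\begin{enumerate}
\item[(i)] There is no reduction to two intermediate values, and no auxiliary mechanism is built.
\item[(ii)] There is no optimization, differentiation, induction or case analysis.
\item[(iii)] No outside result is used, and the domains need not be finite.
\end{enumerate}

\section{Preliminaries}

\subsection{Differential Privacy}

A mechanism $M:U\to O$ assigns to each input in $U$ a distribution over $O$. On uncountable spaces, mechanisms are Markov kernels and all sets are measurable.

\begin{definition}[\cite{KLNRS}]
For $\eps\ge0$, a mechanism $M:U\to O$ is $\eps$-LDP if
$\Pr[M(u)\in S]\le e^{\eps}\Pr[M(u')\in S]$
for all $u,u'\in U$ and all $S\subseteq O$.
\end{definition}

The standard example is \emph{randomized response} with parameter $\eps$. It keeps an input bit with probability $\frac{e^\eps}{e^\eps+1}$ and flips it otherwise.

\subsection{Background}

\paragraph{Earlier Proofs:}
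Naor and Vexler~\cite[Theorem~4.3]{NV} first treat an intermediate domain of size two, by differentiating the likelihood ratio in two regimes. They then induct on the size of that domain, using a case analysis to merge two of its elements without decreasing the ratio.

The same bound appears in Erlingsson et al.~\cite[Lemma~A.1 and Corollary~A.2]{ESA}, whose argument is presented by Huang and Canonne~\cite[Lemma~4.5 and Corollary~4.1]{HC}. It is the simplest earlier proof that we know. From a supposed counterexample it builds two mechanisms on bits, by thresholding the likelihood ratio of the first mechanism and restricting the second to two extreme inputs. It then maximizes a ratio of probabilities over all pairs of private mechanisms on bits.

\paragraph{Reduction to Randomized Response:}
Kairouz, Oh and Viswanath~\cite{KOV} showed that on any two fixed inputs, an $\eps$-LDP mechanism is a post-processing of randomized response (see also Murtagh and Vadhan~\cite{MV}, and \cite[Corollary~3.1]{HC}). After normalization, our two weightings are exactly the two mixture components in that representation, so they are not new. Neither is the step of comparing the second mechanism's probabilities with their minimum, which Naor and Vexler use for their weaker Basic Chaining bound~\cite[Theorem~4.2]{NV}. Our observation is that this step, applied to those weightings in place of $p$ and $q$, gives the optimal bound at once.

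\paragraph{Contraction Inequalities:}
Applying a positive operator to differences of the form $cp-q$ is also the classical device behind Birkhoff's contraction theorem~\cite{Birkhoff}. Cohen and Fausti~\cite{CF} give a sharp nonlinear form of that theorem, which is a close analogue of Corollary~\ref{cor:many} below. It concerns the Hilbert metric, which is the sum of the two one-sided privacy losses. The chaining bound can also be deduced from the strong data-processing inequalities for hockey-stick divergences of Nuradha, George and Hirche~\cite[Proposition~5]{NGH}, which hold for quantum channels as well.

\section{Mechanism Chaining}\label{sec:chain}

\subsection{Definitions}

\begin{definition}[\cite{NV}]
The chaining of $A:U\to V$ with $B:V\to O$ is the mechanism $\chain(u)=B(A(u))$, where $A$ and $B$ use independent randomness. Longer chains are formed by repeating this operation.
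\end{definition}

\subsection{Privacy Guarantees for Two Mechanisms}

\begin{theorem}[Advanced Chaining \cite{NV,ESA}]\label{thm:main}
Let $\eps_1,\eps_2\ge0$. If $A:U\to V$ is $\eps_1$-LDP and $B:V\to O$ is $\eps_2$-LDP, then $\chain$ is $\eps^\star$-LDP, where
\[
\eps^\star=\ln\frac{e^{\eps_1+\eps_2}+1}{e^{\eps_1}+e^{\eps_2}}.
\]
For every $\eps_1,\eps_2$, there are such $A$ and $B$ for which no smaller parameter is valid.
\end{theorem}

Appendix~\ref{app:main} proves the upper bound and Appendix~\ref{app:tight} proves tightness. The two simpler bounds stated in \cite[Theorem~4.2 and Corollary~4.4]{NV} follow from a single integral, given in Appendix~\ref{app:cor}. An earlier proof of the second one is in \cite[Section~7.1]{HC}.

\begin{corollary}\label{cor:simple}
In the setting of Theorem~\ref{thm:main}, $\chain$ is both $\min\{\eps_1,\eps_2\}$-LDP and $\frac12\eps_1\eps_2$-LDP.
\end{corollary}

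\subsection{Privacy Guarantees for Longer Chains}

The theorem iterates without loss. The resulting bound, which is also implied by \cite[Proposition~5]{NGH}, is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:many}
A chain of $k$ mechanisms, the $i$-th of which is $\eps_i$-LDP, is $\eps$-LDP for the $\eps$ given by
\[
\tanh\frac{\eps}{2}=\prod_{i=1}^k\tanh\frac{\eps_i}{2}.
\]
This is tight for all $\eps_1,\dots,\eps_k\ge0$.
\end{corollary}

\section{Conclusions}

The tight chaining bound can be proved without first locating the worst pair of mechanisms. The proof also shows how little is needed from the first mechanism: only that the two distributions being compared are within a factor $e^{\eps_1}$ of each other. It therefore applies unchanged when $A$ is differentially private in the central model and $u,u'$ are neighboring databases. It also applies when one of the two distributions is a fixed reference distribution, which is the removal version in~\cite{ESA}.

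Our argument is for pure privacy, as is the theorem. For $(\eps,\delta)$-LDP mechanisms the weights may be negative, and there the reduction of~\cite{ESA} remains available.

\appendix
\section{Proofs for Section~\ref{sec:chain}}

Throughout, $a=e^{\eps_1}$ and $b=e^{\eps_2}$, so that $e^{\eps^\star}=\frac{ab+1}{a+b}$.

\subsection{Proof of Theorem~\ref{thm:main}: The Upper Bound}\label{app:main}

\begin{proof}
Fix $u,u'\in U$ and $S\subseteq O$, and let
\[
p_v=\Pr[A(u)=v],\qquad q_v=\Pr[A(u')=v],\qquad g_v=\Pr[B(v)\in S],\qquad m=\inf_v g_v.
\]
The probabilities that $\chain(u)$ and $\chain(u')$ lie in $S$ are $P=\sum_v p_vg_v$ and $Q=\sum_v q_vg_v$.

Since $B$ is $\eps_2$-LDP, $m\le g_v\le bm$ for every $v$. Since $A$ is $\eps_1$-LDP, the weights $ap_v-q_v$ and $aq_v-p_v$ are nonnegative, and each of the two families sums to $a-1$. Hence
\[
aP-Q=\sum_v(ap_v-q_v)\,g_v\;\le\;(a-1)\,bm\;\le\;b\sum_v(aq_v-p_v)\,g_v=b\,(aQ-P).
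\]
Rearranging gives $(a+b)P\le(ab+1)Q$, that is, $P\le e^{\eps^\star}Q$.
\end{proof}

If $V$ is uncountable, let $p$ and $q$ be the laws of $A(u)$ and $A(u')$. Then $ap-q$ and $aq-p$ are nonnegative measures of mass $a-1$, and the same line holds with integrals in place of sums.

\subsection{Proof of Theorem~\ref{thm:main}: Tightness}\label{app:tight}

\begin{proof}
Let $A$ and $B$ be randomized response with parameters $\eps_1$ and $\eps_2$. The chain returns its input when both or neither of them flip the bit, so
\[
\Pr[\chain(0)=0]=\frac{ab+1}{(a+1)(b+1)},\qquad
\Pr[\chain(1)=0]=\frac{a+b}{(a+1)(b+1)}.
\]
The ratio of these probabilities is exactly $e^{\eps^\star}$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:simple} and~\ref{cor:many}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Let $s=\frac{\eps_1+\eps_2}{2}$ and $r=\frac{|\eps_1-\eps_2|}{2}$. Dividing the numerator and denominator of $e^{\eps^\star}$ by $2e^{s}$ gives
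\[
\eps^\star=\ln\frac{\cosh s}{\cosh r}=\int_r^s\tanh t\,dt.
\]
From $\tanh t\le1$ we get $\eps^\star\le s-r=\min\{\eps_1,\eps_2\}$. From $\tanh t\le t$ for $t\ge0$ we get $\eps^\star\le\frac12(s^2-r^2)=\frac12\eps_1\eps_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
We have
\[
\tanh\frac{\eps^\star}{2}=\frac{(ab+1)-(a+b)}{(ab+1)+(a+b)}=\frac{a-1}{a+1}\cdot\frac{b-1}{b+1}=\tanh\frac{\eps_1}{2}\,\tanh\frac{\eps_2}{2},
\]
so the bound follows by applying Theorem~\ref{thm:main} $k-1$ times. By the calculation in Appendix~\ref{app:tight}, the chaining of two randomized responses is itself randomized response, with parameter $\eps^\star$. A chain of $k$ randomized responses therefore attains the bound.
\end{proof}

\end{document}
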